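\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HT}[3]{\{#1\}\ #2\ \{#3\}}
\newcommand{\wand}{\mathrel{-\kern-.2em *}}
\newcommand{\sept}{\multimap}
\newcommand{\pt}{\hookrightarrow}
\newcommand{\T}{\mathbf{true}}
\newcommand{\F}{\mathbf{false}}
\newcommand{\emp}{\mathbf{emp}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\mathit{dom}}

\title{Local Axioms That Need the Separating Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Boer, Hiep and de Gouw used dynamic separation logic to prove the local mutation axiom complete without the separating implication (the wand). We determine how far this result extends. We consider local axioms whose pre- and postcondition are precise and wand-free, over finite heaps, with either Presburger arithmetic or equality only, and without recursive predicates. We prove that the wand can be removed from all derivations of wand-free triples by the frame and consequence rules if and only if, after one case distinction on the unmodified variables, one side of the axiom has a bounded number of cells. Over Presburger arithmetic we also treat first-order triples. A precise first-order assertion on one side of an axiom guarantees wand-free frames for them, whatever precise first-order assertion is on the other side, if and only if its heaps form a Presburger-definable family. The frames can then be chosen first-order. In particular, the local axioms for reversing a list and for filling a block need the wand, and the axiom for reading into a buffer needs it even for a first-order triple.
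\end{abstract}

\section{Introduction}

This paper studies when local reasoning in separation logic (SL) can do without the separating implication.

In SL \cite{Rey,ORY} an instruction $S$ is specified by a \emph{local axiom} $\HT{\alpha}{S}{\beta}$, which describes only the memory that $S$ uses. To derive another triple $\HT{p}{S}{q}$ one looks for a \emph{frame}: an assertion $r$ about the remaining memory such that $p$ implies $\alpha*r$ and $\beta*r$ implies $q$. The separating implication, or \emph{wand}, supplies a canonical candidate. If $S$ modifies no variables and any frame exists, then $\beta\wand q$ is one. But the wand quantifies over all extensions of the heap, and it gives SL the power of second-order logic \cite{BDL}. So one would like a \emph{wand-free} frame whenever $p$ and $q$ are wand-free.

De Boer, Hiep and de Gouw \cite{DSL} show that this is possible for the mutation axiom
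\[
\HT{x\mapsto -}{[x]:=e}{x\mapsto e},
\]
the last of the five basic instructions for which it had not been established. Their frame is $\exists y([\langle x\rangle:=y]p)$. It uses the heap update modality of their dynamic separation logic (DSL), which can be resolved without introducing a wand. The construction depends only on the precondition $x\mapsto-$. This raises the question for which other local axioms, such as those of procedures on blocks and lists, some construction of wand-free frames exists.

Our main contribution is an exact answer, for axioms whose two sides are precise and wand-free. We allow quantifiers but no recursive predicates, and derivations use the frame and consequence rules, as in \cite[Section~4.1]{DSL}.
\begin{itemize}
\item Assume Presburger arithmetic, or equality only. Every derivable wand-free triple has a wand-free frame if and only if there is a heap-independent assertion $b$ about the unmodified variables such that the heaps of $\alpha\wedge b$ and of $\beta\wedge\neg b$ have bounded size (Theorem~\ref{thm:main}).
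\item Assume Presburger arithmetic, and restrict axioms and triples to first-order assertions. An assertion can take over the role of $x\mapsto-$, that is, guarantee wand-free frames whatever the other side of the axiom is, if and only if one Presburger formula with integer parameters defines its heaps. In that case first-order frames exist (Theorem~\ref{thm:fo}).
\end{itemize}

The substance of both theorems is the lower bound. It is not enough to show that $\beta\wand q$ has no wand-free equivalent, because a triple can have many frames. We construct triples all of whose frames must recognize the parity of the number of cells, and show that no wand-free assertion can. For the second theorem, parity only bounds the VC dimension of the heaps in question. We obtain their definition by a Presburger formula from a sample compression argument.

Some restriction on the arithmetic is necessary. With multiplication a finite heap can be coded by an integer, and then every assertion is equivalent to a first-order one.

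\section{Syntax and semantics}\label{sec:syntax}

We use the model of \cite{Rey,DSL}. A store $s$ maps variables to integers. A heap $h$ is a finite partial function $\Z\rightharpoonup\Z$. We identify it with its graph, whose elements (address, value) are its \emph{cells}, and write $|h|$ for their number. By $h\uplus f$ we denote the union of heaps with disjoint domains. Assertions are given by
\[
p,q ::= b\mid (e\pt e')\mid p\to q\mid \forall x\,p\mid p*q\mid p\wand q.
\]
Here $h,s\models(e\pt e')$ iff $(s(e),s(e'))\in h$. Further, $h,s\models p*q$ iff $h=h_1\uplus h_2$ with $h_1,s\models p$ and $h_2,s\models q$. Finally, $f,s\models p\wand q$ iff $h\uplus f,s\models q$ for every $h$ disjoint from $f$ with $h,s\models p$. The other logical connectives, $(e\pt-)$, $(e\mapsto e')$ and $\emp$ are the usual first-order abbreviations. We write $p\sept q$ for $\neg(p\wand\neg q)$. It says that \emph{some} extension by a heap of $p$ satisfies $q$.

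We consider two dialects. In the \emph{Presburger dialect}, expressions $e$ are linear terms with integer coefficients, and Boolean expressions $b$ are built from comparisons and congruences. In the \emph{equality dialect}, expressions are variables, and Boolean expressions are $\T$, $\F$ and equations. In each statement below all assertions belong to the same dialect.

An assertion is \emph{wand-free} if it contains no $\wand$. It is \emph{first-order} if it also contains no $*$, and \emph{pure} if it also contains no $\pt$. It is \emph{precise} if, for each store, every heap has at most one subheap that satisfies it. It is \emph{bounded} if there is a $k$ such that, at all stores, its heaps have at most $k$ cells.

For wand-free $r$, let $r^\circ$ be the result of replacing each $(e\pt e')$ by $\F$ and each $*$ by $\wedge$. Then $r^\circ$ is pure, and it holds at $s$ iff $\emptyset,s\models r$.

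Throughout, a \emph{local axiom} is a triple $\HT{\alpha}{S}{\beta}$ with $\alpha$ and $\beta$ precise and wand-free, together with the list $\bar y$ of variables that $S$ modifies. A triple is \emph{derivable} if it follows from the axiom by two rules: the consequence rule, which may use all valid implications, and the frame rule, which passes from $\HT{p}{S}{q}$ to $\HT{p*r}{S}{q*r}$ if no variable of $\bar y$ is free in $r$. A triple or an axiom is called wand-free, or first-order, if both its assertions are.

A \emph{frame} for $\HT{p}{S}{q}$ is an assertion $r$, with no variable of $\bar y$ free, such that
\[
\models p\to\alpha*r\qquad\text{and}\qquad\models\beta*r\to q.
\]
A triple is derivable iff it has a frame. Indeed, the axiom has the frame $\emp$, the consequence rule preserves frames, and the frame rule for $r'$ turns a frame $r$ into $r*r'$. The converse is immediate. By the same argument, a wand-free triple has a derivation without wands iff it has a wand-free frame.

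We say that an axiom \emph{has wand-free frames} if every derivable wand-free triple has a wand-free frame. For an axiom that is sound and complete in full SL, this says exactly that it stays complete in wand-free SL.

\begin{lemma}[Frames]\label{lem:frames}
Let no variable of $\bar y$ be free in $r$. Then $r$ is a frame for $\HT{p}{S}{q}$ iff
\[
\models p\to\alpha*\T,\qquad\models(\alpha\sept p)\to r,\qquad\models r\to(\beta\wand q).
\]
\end{lemma}

\begin{proof}
The third condition is equivalent to $\models\beta*r\to q$. The first gives $\models p\to\alpha*(\alpha\sept p)$, so the first two give $\models p\to\alpha*r$. Conversely, assume $\models p\to\alpha*r$. The first condition follows. For the second, let $h,s\models\alpha$ and $h\uplus f,s\models p$. By precision, $h$ is the only subheap of $h\uplus f$ that satisfies $\alpha$. Hence $f,s\models r$.
\end{proof}

So a derivable triple has a strongest frame $r_{\min}$ and a weakest frame $r_{\max}$, namely
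\[
r_{\min}:=\exists\bar y(\alpha\sept p)\qquad\text{and}\qquad r_{\max}:=\forall\bar y(\beta\wand q).
\]
Its frames are the assertions between these two in which no variable of $\bar y$ is free.

\section{Parity without the separating implication}\label{sec:parity}

The next lemma is the source of our lower bounds.

\begin{lemma}[Parity]\label{lem:parity}
For every wand-free assertion $r$ of either dialect there is an $n\geq1$ with the following property. There are no store $s$ and heap $f$ with $|f|\geq n$ such that, for all $g\subseteq f$,
\[
g,s\models r\quad\text{iff}\quad |g|\text{ is even}.
\]
\end{lemma}

Presburger arithmetic can of course express that a contiguous block has even length. The lemma says that an assertion cannot be right about \emph{all subheaps} of a large heap, however well its addresses and values are chosen. It suffices to treat the Presburger dialect, which contains the other. We adapt to $*$ the two-step collapse method for queries over interpreted structures \cite{BL}: first restrict quantifiers to the data, then remove the arithmetic by Ramsey's theorem.

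A \emph{cell variable} $u$ ranges over $\Z^2$. \emph{Cell formulas} are given by
\[
\varphi,\psi::=\pi\mid\neg\varphi\mid\varphi\wedge\psi\mid\exists u\,\varphi\mid\varphi*\psi.
\]
An atom $\pi$ is any Presburger formula in integer variables and coordinates of cell variables. The quantifier $\exists u$ ranges over the cells of the current heap, and $*$ splits that heap as usual.

\begin{lemma}[Cell formulas]\label{lem:cell}
Every wand-free assertion is equivalent to a cell formula without free cell variables.
\end{lemma}

\begin{proof}
We use induction on the assertion. We translate $(e\pt e')$ as $\exists u\,(u=(e,e'))$. The only other nontrivial case is $\exists x\,\varphi$, with $x$ an integer variable and $\varphi$ a cell formula without free cell variables.

By quantifier elimination for Presburger arithmetic, we may assume that each atom of $\varphi$ that contains $x$ is either $x\leq\tau$ or $x\equiv j\pmod m$. Here $m\geq1$ is a common modulus, and $\tau$ is a definable function $\lfloor e/c\rfloor$ of the other variables. Let $\mathcal T$ consist of these functions and the constant $0$.

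Fix a heap $h$ and a store. Let $B$ be the finite nonempty set of values that the members of $\mathcal T$ take when their cell variables range over $h$. During the evaluation of $\varphi$ on $h$, every cell variable denotes a cell of $h$. So the truth of $\varphi$ depends on the value $a$ of $x$ only through $a\bmod m$ and $\{c\in B:a\leq c\}$.

If $a\leq\max B$, let $c$ be the least element of $B$ with $a\leq c$, and replace $a$ by the largest integer $\leq c$ in its residue class. Otherwise replace $a$ by the least integer above $\max B$ in its residue class. This preserves the truth of $\varphi$ and brings $a$ within distance $m$ of $B$. Therefore $\exists x\,\varphi$ is equivalent to
\[
\bigvee_{\tau\in\mathcal T}\ \bigvee_{|j|\leq m}\exists\bar w\ \varphi[\tau(\bar w)+j\,/\,x],
\]
where $\bar w$ are fresh copies of the cell variables of $\tau$, if it has any. This is a cell formula.
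\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Let $\varphi$ be a cell formula equivalent to $r$, with distinct bound variables. Let $\ell\geq1$ bound the number of its cell variables, and let $K$ be its \emph{rank}, the nesting depth of cell quantifiers and $*$. Put $M=3^K+1$.

Given $f$ and $s$, order the cells of $f$ by address. Colour each set $\{c_1<\dots<c_\ell\}\subseteq f$ by the truth values, at $s$, of all atoms of $\varphi$ under all assignments of $c_1,\dots,c_\ell$ to the cell variables. The number of colours is bounded in terms of $\varphi$. So by Ramsey's theorem there is an $n$, depending only on $\varphi$, such that $|f|\geq n$ yields a monochromatic set of $M+\ell$ cells. Let $F$ consist of its first $M$ cells. Any set of at most $\ell$ cells of $F$ can be padded to size $\ell$ with the remaining ones. Hence the truth of an atom under an assignment into $F$ depends only on the order type of the assignment.

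A \emph{configuration} is a pair $(g,\sigma)$, where $g\subseteq F$ and $\sigma$ assigns cells of $F$ to some cell variables. If $\sigma$ takes $j$ distinct values, they cut $F$ into $2j+1$ \emph{blocks}: $j$ singletons and $j+1$ possibly empty intervals. Write $a\approx_k a'$ if $a=a'$ or $a,a'\geq3^k$. Call $(g,\sigma)$ and $(g',\sigma')$ \emph{$k$-similar} if $\sigma$ and $\sigma'$ have the same domain and order type, and $|g\cap P|\approx_k|g'\cap P'|$ for all corresponding blocks $P,P'$.

We claim that $k$-similar configurations agree on each subformula of rank at most $k$ whose free cell variables they assign. Atoms were treated above, and Boolean connectives are immediate. For the other two cases we use the following fact, where $k\geq1$ and $\varepsilon\in\{0,1\}$:
\begin{quote}
if $a+b+\varepsilon\approx_k c'$, then $c'=a'+b'+\varepsilon$ for some $a'\approx_{k-1}a$ and $b'\approx_{k-1}b$.
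\end{quote}
This is clear if the two numbers are equal. Otherwise both are at least $3^k$. Then take $a'=a$ if $a<3^{k-1}$, take $b'=b$ if $b<3^{k-1}$, and take $a'=3^{k-1}$ in the remaining case.

\begin{itemize}
\item Given a split of $g$, apply the fact with $\varepsilon=0$ in every block. This gives a split of $g'$ whose parts are $(k-1)$-similar to those of $g$.
\item Given a witness in $g$ for a cell quantifier, consider its block. If the block is a singleton, the corresponding singleton lies in $g'$, and we choose it. Otherwise let the block contain $a$ cells of $g$ before the witness and $b$ after it. Apply the fact with $\varepsilon=1$, and choose the $(a'+1)$-th cell of $g'$ in the corresponding block. The extended configurations are $(k-1)$-similar.
\end{itemize}

This proves the claim. With the empty assignment, $F$ is $K$-similar to $F$ minus one cell. So $r$ does not distinguish these two subheaps of $f$, although their sizes have different parity.
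\end{proof}

To apply the lemma we need triples whose frames must compute parity. Let $\gamma$ be precise and $i\in\{0,1\}$. An \emph{$i$-test for $\gamma$} is a wand-free assertion $c$ such that $\models c\to\gamma*\T$ and every heap $f$ of $\gamma\sept c$, at any store, has $|f|\equiv i\pmod2$. Informally, $c$ uses the cells of $\gamma$ as evidence for the parity of the rest of the heap.

\begin{lemma}[Parity tests]\label{lem:tests}
Let $c_0$ be a $0$-test for $\alpha$ and $c_1$ a $1$-test for $\beta$. Then $\HT{c_0}{S}{\neg c_1}$ is derivable, and each of its frames $r$ satisfies
\[
\models(\alpha\sept c_0)\to r\qquad\text{and}\qquad\models(\beta\sept c_1)\to\neg r.
\]
\end{lemma}

\begin{proof}
The heaps of $\exists\bar y(\alpha\sept c_0)$ have even size, and those of $\beta\sept c_1$ have odd size. So the first assertion implies $\beta\wand\neg c_1$. Both claims now follow from Lemma~\ref{lem:frames}.
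\end{proof}

\section{Completeness of local axioms}

We first classify the local axioms that have wand-free frames. We then ask what changes if only first-order triples have to be derived.

\subsection{Wand-free specifications}

\begin{theorem}[Wand-free frames]\label{thm:main}
In either dialect, let $\HT{\alpha}{S}{\beta}$ be a local axiom, with $\alpha,\beta$ precise and wand-free and with modified variables $\bar y$. It has wand-free frames if and only if there is a pure assertion $b$, with no variable of $\bar y$ free, such that $\alpha\wedge b$ and $\beta\wedge\neg b$ are bounded.
\end{theorem}

The mutation axiom is an instance with $b=\T$. Sufficiency comes from iterating the construction of \cite{DSL}, as in the next lemma. Wands with bounded antecedents were also treated in \cite{BDL}.

\begin{lemma}[Bounded wands]\label{lem:bounded}
If $\gamma$ and $p$ are wand-free and $\gamma$ is bounded, then $\gamma\wand p$ and $\gamma\sept p$ are equivalent to wand-free assertions.
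\end{lemma}

\begin{proof}
The heap update modality is defined by: $h,s\models[\langle u\rangle:=v]p$ iff $h[s(u):=s(v)],s\models p$, whether or not $s(u)$ is allocated. For wand-free $p$, the equivalences \textbf{E1--3} and \textbf{E9--11} of \cite{DSL} turn $[\langle u\rangle:=v]p$ into a wand-free assertion of the same dialect. Let $U_j\,p$ be the assertion so obtained from $[\langle u_1\rangle:=v_1]\cdots[\langle u_j\rangle:=v_j]p$, with fresh integer variables $\bar u,\bar v$. If the heaps of $\gamma$ have at most $k$ cells, then
\[
\gamma\wand p\ \equiv\ \bigwedge_{j=0}^{k}\forall\bar u\,\bar v\Big(\big((U_j\gamma)^\circ\wedge\textstyle\bigwedge_{i\leq j}\neg(u_i\pt-)\big)\to U_j\,p\Big).
\]
The claim for $\gamma\sept p$ follows by negation.
\end{proof}

For necessity, call an axiom \emph{large on both sides} if for every $k$ there are stores $s,s'$ that differ at most on $\bar y$, and heaps $h,h'$ with more than $k$ cells each, such that $h,s\models\alpha$ and $h',s'\models\beta$.

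\begin{lemma}[Lower bound]\label{lem:large}
In either dialect, a local axiom that is large on both sides does not have wand-free frames.
\end{lemma}

With arithmetic, we link each cell of the frame to a cell of $\alpha$ through its address and to a cell of $\beta$ through its value. Splitting off some of the linked cells then colours the frame. Without arithmetic, precision forces both sides to contain long lists, and a list can pair up the cells of a frame that points into it.

\begin{proof}[Proof of Lemma~\ref{lem:large} in the Presburger dialect]
Let $t$ be a fresh variable. Let $\mathit{low}$ say that all allocated addresses are $<t$, and let $\mathit{high}$ say that all are $\geq t$. For a first-order assertion $\mu(z)$, list its truth values at the allocated addresses $z\geq t$ in increasing order. Let $\mathit{alt}_0(\mu)$ say that this word lies in $(10)^*$, and let $\mathit{alt}_1(\mu)$ say that it lies in $(10)^*1$. Both are first-order, since they only constrain the first address, the last address and consecutive pairs. If $\mathit{alt}_i(\mu)$ holds, the number of allocated addresses $\geq t$ is congruent to $i$ modulo $2$. Define
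\begin{align*}
c_0&:=((\alpha\wedge\mathit{low})*\mathit{high})\wedge(\mathit{low}*\mathit{alt}_0(\mu_0)),&\mu_0(z)&:=(z-2t\pt-),\\
c_1&:=((\beta\wedge\mathit{low})*\mathit{high})\wedge(\mathit{low}*\mathit{alt}_1(\mu_1)),&\mu_1(z)&:=\exists w((z\pt w)\wedge(w\pt-)).
\end{align*}
Suppose that $h,s\models\alpha$ and $h\uplus f,s\models c_0$. By precision and the first conjunct, $f$ consists of exactly the cells with address $\geq t$. The second conjunct splits off only cells below $t$, so $|f|$ is even. Thus $c_0$ is a $0$-test for $\alpha$. Likewise $c_1$ is a $1$-test for $\beta$.

Suppose that $\HT{c_0}{S}{\neg c_1}$ has a wand-free frame $r$, and let $n$ be given by Lemma~\ref{lem:parity}. Take $s,s',h,h'$ as in the hypothesis, with addresses $a_1<\dots<a_n$ in $\dom(h)$ and $a'_1<\dots<a'_n$ in $\dom(h')$. Let $T$ exceed the absolute value of every address of $h$ and $h'$. As $t$ is fresh, we may assume $s(t)=s'(t)=T$. Put
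\[
f=\{(2T+a_i,\ a'_i):1\leq i\leq n\}.
\]
All addresses of $f$ exceed $T$. Let $g\subseteq f$, and let $I$ be the set of indices $i$ of the second, fourth, sixth, \dots\ cell of $g$.

If $|g|$ is even, removing the addresses $a_i$ with $i\in I$ from $h\uplus g$ leaves a heap that satisfies $\mathit{alt}_0(\mu_0)$. So $h\uplus g,s\models c_0$, and Lemma~\ref{lem:tests} gives $g,s\models r$.

If $|g|$ is odd, removing the addresses $a'_i$ with $i\in I$ from $h'\uplus g$ leaves a heap that satisfies $\mathit{alt}_1(\mu_1)$. So $h'\uplus g,s'\models c_1$, and $g,s'\not\models r$. Since no variable of $\bar y$ is free in $r$, also $g,s\not\models r$.

Together these contradict Lemma~\ref{lem:parity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large} in the equality dialect]
In this dialect, truth is preserved when a permutation of $\Z$ is applied to the heap and the store.

Let $\gamma$ be precise and wand-free with free variables $\bar x$, and let $h,s\models\gamma$. We first show that every address of $h$ is reachable from $s(\bar x)$ by following zero or more pointers. If not, exchange the unreachable addresses of $h$ with fresh integers. This gives a heap $h_1\neq h$ with $h_1,s\models\gamma$. It agrees with $h$ on the reachable addresses, and its other addresses are fresh. So $h\cup h_1$ is a heap with two subheaps that satisfy $\gamma$, a contradiction.

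Call an allocated address $z$ a \emph{leaf} if it differs from all of $\bar x$ and no cell has value $z$. Call two distinct leaves \emph{partners} if their values $w,w'$ satisfy $(w\pt w')\vee(w'\pt w)$. Let $\mathit{pairs}_0$ say that every leaf has exactly one partner. Let $\mathit{pairs}_1$ say that one leaf has no partner and all others have exactly one. All this is first-order. Define
\[
c_i(\gamma):=(\gamma*\T)\wedge\forall z\big((\gamma*(z\pt-))\to z\text{ is a leaf}\big)\wedge\mathit{pairs}_i.
\]
Suppose that $h,s\models\gamma$ and $h\uplus f,s\models c_i(\gamma)$. All addresses of $f$ are leaves, by the second conjunct. No address of $h$ is a leaf, by reachability. Partnership is symmetric and irreflexive, so $|f|\equiv i\pmod2$. Thus $c_i(\gamma)$ is an $i$-test for $\gamma$.

Suppose that $\HT{c_0(\alpha)}{S}{\neg c_1(\beta)}$ has a wand-free frame $r$, and let $n$ be given by Lemma~\ref{lem:parity}. Take $s,s',h,h'$ as in the hypothesis, for a large $k$. Let $W$ be the set of values of the free variables of $r$; these values are the same in $s$ and $s'$. Call a heap a \emph{matching} if its addresses and values are all distinct from one another and lie outside $W$. Two matchings of equal size differ by a permutation that fixes $W$ pointwise. So the truth of $r$ on a matching depends only on its size, and is the same at $s$ and $s'$.

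All of $h$ is reachable from a fixed number of variables, and $|W|$ is bounded independently of $k$. So for $k$ large enough, $h$ contains distinct addresses $l_1,\dots,l_{3n}$ outside $W$ with $h(l_i)=l_{i+1}$ for $i<3n$. For $j\leq n$, let $g$ consist of $j$ cells at fresh addresses, whose values are the first $j$ terms of
\[
l_1,l_2,\ l_4,l_5,\ l_7,l_8,\ \dots
\]
Then $g$ is a matching. The leaves of $h\uplus g$ are the addresses of $g$. The first is the only partner of the second, the third of the fourth, and so on. Hence $h\uplus g,s\models c_{j\bmod2}(\alpha)$.

By Lemma~\ref{lem:tests}, $r$ holds on the matchings of even size at most $n$. The same construction for $h'$, $s'$ and $\beta$ shows that $r$ fails on those of odd size at most $n$. Every subheap of a matching is a matching, so a matching of size $n$ contradicts Lemma~\ref{lem:parity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
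Suppose that $b$ exists, and let $\HT{p}{S}{q}$ be wand-free and derivable. The assertion $(b\wedge r_{\min})\vee(\neg b\wedge r_{\max})$ lies between $r_{\min}$ and $r_{\max}$, so it is a frame. It is equivalent to
\[
\big(b\wedge\exists\bar y((\alpha\wedge b)\sept p)\big)\vee\big(\neg b\wedge\forall\bar y((\beta\wedge\neg b)\wand q)\big),
\]
from which Lemma~\ref{lem:bounded} removes the wands.

Conversely, suppose that the axiom has wand-free frames. By Lemma~\ref{lem:large} there is a $k$ such that $\alpha$ and $\beta$ never both have heaps with more than $k$ cells at stores that differ at most on $\bar y$. It remains to find a pure assertion that tells which side is small.

Let the first-order assertion $\mathit{big}$ say that there are more than $k$ cells, and consider
\[
\HT{\alpha\wedge\mathit{big}}{S}{\neg\mathit{big}}.
\]
By precision, $f,s\models\alpha\sept(\alpha\wedge\mathit{big})$ iff $f=\emptyset$ and $\alpha$ has a heap with more than $k$ cells at $s$. By the choice of $k$, it follows that $\exists\bar y(\alpha\sept(\alpha\wedge\mathit{big}))$ implies $\beta\wand\neg\mathit{big}$. So the triple is derivable by Lemma~\ref{lem:frames}, and it has a wand-free frame $r$.

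Put $b:=\neg r^\circ$. If $\alpha$ has a heap with more than $k$ cells at $s$, then $\emptyset,s\models r$, so $b$ fails at $s$. Thus $\alpha\wedge b$ is bounded. If $b$ fails at $s$, then every heap of $\beta$ at $s$ satisfies $\beta*r$, and hence $\neg\mathit{big}$. Thus $\beta\wedge\neg b$ is bounded.
\end{proof}

\subsection{First-order specifications}

From here on we work in the Presburger dialect. The tests above use $*$, so they do not settle the case of first-order triples. In that case the boundary lies elsewhere.

Call an assertion \emph{explicit} if it is equivalent to
\[
\exists\bar z\big(\delta\wedge\forall u\forall v((u\pt v)\leftrightarrow\theta)\big),
\]
where $\delta$ and $\theta$ are pure and $u,v$ are not free in $\delta$. Its heaps thus form a Presburger-definable family, indexed by the store and the parameters $\bar z$. For example, $x\mapsto-$ is explicit, with $\theta$ equal to $u=x\wedge v=z$. A block of $n$ zeros is explicit but not bounded.

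\begin{theorem}[First-order frames]\label{thm:fo}
In the Presburger dialect, the following are equivalent for a precise first-order assertion $\gamma$. All axioms range over local axioms with precise first-order pre- and postcondition.
\begin{enumerate}
\item[(i)] $\gamma$ is explicit.
\item[(ii)] For every axiom with $\gamma$ as pre- or postcondition, every derivable first-order triple has a first-order frame.
\item[(iii)] For every axiom with precondition $\gamma$, every derivable first-order triple has a wand-free frame.
\item[(iv)] For every axiom with postcondition $\gamma$, every derivable first-order triple has a wand-free frame.
\item[(v)] For every first-order $p$, the assertion $\gamma\wand p$ is equivalent to a wand-free one.
\end{enumerate}
\end{theorem}

The work is in deriving (i) from (iii) or (iv). We show that the heaps of $\gamma$ have bounded VC dimension, and that Presburger arithmetic can express whether one of them fits given data. It can therefore define each heap that is singled out by a few data. Every other heap turns out to be a majority vote of boundedly many such heaps.

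A class $\mathcal C$ of sets \emph{shatters} $D$ if $\{G\cap D:G\in\mathcal C\}$ contains all subsets of $D$. Its \emph{VC dimension} is the supremum of the sizes of the finite sets it shatters. In the next two lemmas, $\gamma$ is precise and first-order, and the auxiliary axioms modify no variables.

\begin{lemma}[Bounded dimension]\label{lem:vc}
Suppose that every first-order triple derivable from $\HT{\gamma}{S}{\gamma}$ has a wand-free frame. Then there is a $d$ such that, for every store $s$, the class $\{h:h,s\models\gamma\}$ of subsets of $\Z^2$ has VC dimension at most $d$.
\end{lemma}

\begin{proof}
Let $t$ be fresh. Obtain $\gamma^{<t}$ from $\gamma$ by replacing each $(e\pt e')$ by $(e\pt e')\wedge e<t$. It says that the cells with address below $t$ satisfy $\gamma$. With $\mathit{alt}_i$ as in the proof of Lemma~\ref{lem:large}, put
\[
c_i:=\gamma^{<t}\wedge\mathit{alt}_i(\mu),\qquad\mu(z):=\exists w((z\pt w)\wedge(z-2t\pt w)).
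\]
By precision, $c_i$ is a first-order $i$-test for $\gamma$. Let $r$ be a wand-free frame for $\HT{c_0}{S}{\neg c_1}$, and let $n$ be given by Lemma~\ref{lem:parity}.

Suppose that the heaps of $\gamma$ at some store $s$ shatter a set $D$ of size $n$. For each $E\subseteq D$ choose such a heap $h_E$ with $h_E\cap D=E$. Since $D\subseteq h_D$, the set $D$ is itself a heap. Let $T$ exceed the absolute values of the addresses of all the $h_E$, and assume $s(t)=T$. Put
\[
f=\{(2T+a,v):(a,v)\in D\}.
\]
Given $g\subseteq f$, let $E$ consist of the points of $D$ that correspond to the first, third, fifth, \dots\ cell of $g$. In $h_E\uplus g$, these are exactly the cells of $g$ at which $\mu$ holds. So $h_E\uplus g,s\models c_{|g|\bmod2}$. By Lemma~\ref{lem:tests}, $g,s\models r$ iff $|g|$ is even. This contradicts Lemma~\ref{lem:parity}, so $d=n-1$ works.
\end{proof}

For a variable $N$ that is not free in $\gamma$, let $\mathit{box}(N)$ be the first-order assertion that all cells lie in $[-N,N]^2$.

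\begin{lemma}[Definable satisfiability]\label{lem:sat}
Assume (iii) or (iv). For every first-order $p$ there is a pure assertion $\mathit{sat}(p)$ that holds at $s$ iff $h,s\models\gamma\wedge\mathit{box}(N)\wedge p$ for some heap $h$.
\end{lemma}

\begin{proof}
Write $\chi$ for $\gamma\wedge\mathit{box}(N)\wedge p$. Let $X$ be the set of valuations of its free variables at which some heap satisfies it. Only finitely many heaps fit in a given box, and the truth of $\chi$ on each is expressed by a Presburger sentence. So $X$ is decidable.

Every recursively enumerable set of integer tuples is a projection of the integer zeros of a polynomial \cite{Mat}. Apply this to the complement of $X$, and express products by $2ab=(a+b)^2-a^2-b^2$. The complement is then defined by a formula
\[
\exists\bar a\,\bar w\Big(\pi\wedge\bigwedge_i(a_i\geq0\wedge w_i=a_i^2)\Big)
\]
with $\pi$ a Presburger formula. The following assertion describes a table of squares, preceded by its last index:
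\begin{align*}
\mathit{sq}:=\exists m\Big(&m\geq0\wedge(-1\pt m)\wedge\forall u\big((u\pt-)\leftrightarrow-1\leq u\leq m\big)\wedge(0\pt0)\\
&\wedge\forall u\forall v\big((0\leq u<m\wedge(u\pt v))\to(u+1\pt v+2u+1)\big)\Big).
\end{align*}
It is first-order. It is precise because the cell at $-1$ determines the domain. The first-order assertion
\[
\eta:=\mathit{sq}\wedge\exists\bar a\,\bar w\Big(\pi\wedge\bigwedge_i(a_i\geq0\wedge(a_i\pt w_i))\Big)
\]
has a heap exactly at the valuations outside $X$.

By precision, $\gamma\sept\chi$ holds iff the heap is empty and the valuation is in $X$. Similarly, $\mathit{sq}\sept\eta$ holds iff the heap is empty and the valuation is outside $X$. These two assertions are disjoint, so we can apply Lemma~\ref{lem:frames}.
\begin{itemize}
\item The triple $\HT{\chi}{S}{\neg\eta}$ is derivable from $\HT{\gamma}{S}{\mathit{sq}}$. Each of its frames holds on the empty heap exactly at the valuations in $X$. Under (iii) some frame $r$ is wand-free, and we take $\mathit{sat}(p):=r^\circ$.
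\item The triple $\HT{\eta}{S}{\neg\chi}$ is derivable from $\HT{\mathit{sq}}{S}{\gamma}$. Each of its frames holds on the empty heap exactly at the valuations outside $X$. Under (iv) some frame $r$ is wand-free, and we take $\mathit{sat}(p):=\neg r^\circ$.\qedhere
\end{itemize}
\end{proof}

Let $\mathcal C$ be a class of subsets of a finite nonempty set $X$. A set $Y\subseteq X$ is a \emph{teaching set} for $G\in\mathcal C$ if no other member of $\mathcal C$ has the same intersection with $Y$. If $\mathcal C$ has VC dimension at most $d$, the following hold, with bounds $A$ and $B$ that do not depend on $X$ or $\mathcal C$.
\begin{description}
\item[F1] \cite{VC} For each probability distribution $\lambda$ on $X$ and each $\varepsilon>0$, there is a nonempty list of at most $A(d,\varepsilon)$ points such that, for all $G\in\mathcal C$, the fraction of the list that lies in $G$ is within $\varepsilon$ of $\lambda(G)$.
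\item[F2] \cite{Ass} The dual class $\{\{G\in\mathcal C:x\in G\}:x\in X\}$ has VC dimension below $2^{d+1}$.
\item[F3] \cite{CCT} If $\mathcal C$ is nonempty, some member has a teaching set of size at most $B(d)$.
\end{description}

The next lemma is not new. It is a finite form of a theorem of Bays, Kaplan and Simon \cite[Theorem~5.17]{BKS}. We include a short proof, which follows the compression argument of Moran and Yehudayoff \cite{MY}.

\begin{lemma}[Majority]\label{lem:maj}
For every $d$ there are $k,m\geq1$ with the following property. Let $\mathcal C$ be a class of VC dimension at most $d$ on a finite nonempty set $X$, and let $H\in\mathcal C$. Then there are $G_1,\dots,G_m\in\mathcal C$, each with a teaching set of size at most $k$, such that $H$ consists of the points that lie in more than half of the $G_j$.
\end{lemma}

\begin{proof}
Put $k=A(d,1/3)+B(d)$, and let $\mathcal G$ consist of the members of $\mathcal C$ with a teaching set of size at most $k$. The class $\{G\triangle H:G\in\mathcal C\}$ has VC dimension at most $d$.

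Given a distribution $\lambda$ on $X$, apply \textbf{F1} to this class with $\varepsilon=1/3$ to obtain a list $Y$. Apply \textbf{F3} to the members of $\mathcal C$ that agree with $H$ on $Y$. It yields a member $G$ whose teaching set in that subclass, together with $Y$, is a teaching set in $\mathcal C$. So $G\in\mathcal G$. Since $G\triangle H$ misses $Y$, we have $\lambda(G\triangle H)\leq1/3$.

By the minimax theorem there is therefore a distribution on $\mathcal G$ under which, for every $x\in X$, the event $x\in G\triangle H$ has probability at most $1/3$. By \textbf{F2} these events form a class of VC dimension below $2^{d+1}$. So \textbf{F1} gives a list of at most $L=A(2^{d+1},1/8)$ members of $\mathcal G$ such that, at each $x$, at most a fraction $1/3+1/8<1/2$ of them disagree with $H$. Repeat the list until it has length $m=L!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
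Assume (i). Presburger arithmetic can express that $\theta$ defines the graph of a finite partial function, so we may assume that $\delta$ implies this. For first-order $p$, obtain $p^\theta$ by replacing each $(e\pt e')$ by $(e\pt e')\vee\theta[e/u,e'/v]$, after renaming bound variables to avoid clashes. Then
\[
\gamma\wand p\ \equiv\ \forall\bar z\Big(\big(\delta\wedge\forall u\forall v(\theta\to\neg(u\pt-))\big)\to p^\theta\Big),
\]
which is first-order. This gives (v). It also gives (ii), using the frame $r_{\min}$ if $\gamma$ is the precondition and $r_{\max}$ if it is the postcondition. The same two frames show that (v) implies (iii) and (iv). Clearly (ii) implies them as well.

Now assume (iii) or (iv). Either covers the axiom $\HT{\gamma}{S}{\gamma}$, so Lemma~\ref{lem:vc} provides $d$. Take $k,m$ from Lemma~\ref{lem:maj}. For a tuple $\bar z$ of $3k$ fresh variables $u_i,v_i,w_i$, put
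\[
\mathit{fit}(\bar z):=\bigwedge_{i=1}^k\big((u_i\pt v_i)\leftrightarrow w_i=1\big).
\]
Take $m$ disjoint such tuples $\bar z_1,\dots,\bar z_m$ and fresh variables $u,v$. By Lemma~\ref{lem:sat} there are pure assertions
\begin{align*}
\theta_j&:=\mathit{sat}\big(\mathit{fit}(\bar z_j)\wedge(u\pt v)\big),\\
\theta&:=\text{more than half of }\theta_1,\dots,\theta_m\text{ hold},\\
\delta&:=\mathit{sat}\big(\forall u\forall v((u\pt v)\leftrightarrow\theta)\big).
\end{align*}
The truth of $\delta$ does not depend on $u,v$, so we may assume that they are not free in it. We claim that
\[
\gamma\ \equiv\ \exists N\,\bar z_1\dots\bar z_m\big(\delta\wedge\forall u\forall v((u\pt v)\leftrightarrow\theta)\big).
\]

If the right-hand side holds, then $\theta$ defines the current heap. By $\delta$, it also defines a heap of $\gamma$. So $\gamma$ holds.

Conversely, let $h,s\models\gamma$. Choose $N\geq0$ with $h\subseteq X=[-N,N]^2$, and let $\mathcal C$ be the class of heaps $g\subseteq X$ with $g,s\models\gamma$. Apply Lemma~\ref{lem:maj} with $H=h$. Let $\bar z_j$ list $k$ points of $X$, with repetitions if needed, that include a teaching set for $G_j$, together with their membership in $G_j$. Then $G_j$ is the only heap that satisfies $\gamma\wedge\mathit{box}(N)\wedge\mathit{fit}(\bar z_j)$. Hence $\theta_j$ holds iff $(u,v)\in G_j$. So $\theta$ defines $h$, and $h$ itself witnesses $\delta$. This proves the claim, and with it (i).
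\end{proof}

\section{Blocks and lists}

We apply the two theorems to some common instructions. Define
\begin{align*}
\mathit{arr}(x,n)&:=\forall u\big((u\pt-)\leftrightarrow x\leq u<x+n\big),\\
\mathit{fill}(x,n,z)&:=\forall u\forall v\big((u\pt v)\leftrightarrow(x\leq u<x+n\wedge v=z)\big).
\end{align*}
Both are precise and first-order, and $\mathit{fill}$ is explicit. Reachability has a wand-free definition $\mathit{reach}(x,z)$ in the equality dialect \cite{BDL}. So the acyclic list segment
\[
\mathit{ls}(x,z):=\mathit{reach}(x,z)\wedge\neg(\neg\emp*\mathit{reach}(x,z))
\]
is precise and wand-free in both dialects.

\begin{corollary}[Blocks and lists]\label{cor:ex}
Items (a)--(c) hold in the Presburger dialect, and (d) holds in both dialects.
\begin{enumerate}
\item[(a)] The axioms $\HT{\emp}{x:=\mathbf{malloc}(n)}{\mathit{arr}(x,n)}$ and $\HT{\mathit{arr}(x,n)}{\mathbf{free}(x,n)}{\emp}$ have wand-free frames. Their derivable first-order triples have first-order frames.
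\item[(b)] For $\HT{\mathit{arr}(x,n)}{\mathbf{memset}(x,n,z)}{\mathit{fill}(x,n,z)}$, every derivable first-order triple has a first-order frame, but some derivable wand-free triple has no wand-free frame.
\item[(c)] For $\HT{\mathit{arr}(x,n)}{\mathbf{read}(x,n)}{\mathit{arr}(x,n)}$, some derivable first-order triple has no wand-free frame.
\item[(d)] The axiom $\HT{\mathit{ls}(x,z)}{y:=\mathbf{reverse}(x,z)}{\mathit{ls}(y,z)}$ does not have wand-free frames.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), note that $\emp$ is bounded and explicit. The first half of (b) follows from Theorem~\ref{thm:fo}. The axioms in (b) and (d) are large on both sides, so Lemma~\ref{lem:large} applies. For (c), the heaps of $\mathit{arr}(x,n)$ shatter the $n$ points $(x+i,1)$ with $0\leq i<n$, so Lemma~\ref{lem:vc} applies.
\end{proof}

For any implementation that satisfies the axiom and the frame rule, derivable triples are valid. So (b)--(d) exhibit valid wand-free triples that can be derived with the wand and cannot be derived without it. Allowing the heap update and heap clear modalities in frames does not help, since on wand-free assertions they resolve to wand-free assertions \cite{DSL}. Item (b) is the closest to the mutation axiom. By Theorem~\ref{thm:main}, wand-free frames exist for each fixed block length, and they cease to exist when the length is a variable.

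\section{Conclusion and related work}

For local axioms with precise wand-free sides, in the two dialects considered, the method of De Boer, Hiep and de Gouw reaches as far as any method can. Whenever such an axiom has wand-free frames, they can be built from boundedly many heap updates and one case distinction on the store. For first-order triples over Presburger arithmetic, the assertions that can replace $x\mapsto-$ in their argument are exactly the explicit ones.

Completeness of local axioms in the presence of the wand goes back to O'Hearn, Reynolds and Yang \cite{ORY}. Calcagno, O'Hearn and Yang \cite{COY} and Raza and Gardner \cite{RG} prove general completeness theorems in which predicates are arbitrary sets of states, so that definability of frames is not an issue. Wands serve as frames in the verification methods of Hobor and Villard \cite{HV} and of Cao, Wang, Hobor and Appel \cite{CWHA}. Theorem~\ref{thm:main} says when they cannot in general be replaced, unless the assertion language is extended in some other way. Peltier \cite{Pel} extends the elimination of the DSL modalities to a class of inductively defined predicates, and obtains decidability of entailment for it.

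The closest earlier lower bounds concern the expressiveness of single assertions. Without arithmetic, Brochenin, Demri and Lozes \cite{BDL} show that SL with the wand is undecidable, while wand-free SL is decidable, also with a bounded use of the wand. Antonopoulos and Dawar \cite{AD} show that wand-free SL is strictly weaker than monadic second-order logic. Calcagno, Gardner and Zarfaty \cite{CGZ} show that the wand cannot be eliminated parametrically in its arguments. None of these results decides whether some assertion between $r_{\min}$ and $r_{\max}$ is wand-free, and we know of no earlier classification of local axioms by this property.

Several of our tools come from elsewhere. Besides the collapse method of \cite{BL}, the counting step in Lemma~\ref{lem:parity} is a simple form of the games for spatial logics in \cite{DGG}. Teaching sets and majority votes were combined by Eshel and Kaplan \cite{EK} to define types uniformly over finite sets, and this was developed further in \cite{BKS}. Our use of them is to turn the existence of frames into a definition of the heaps of an assertion.

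Some questions remain open. Theorem~\ref{thm:fo} fixes one side of the axiom and lets the other vary. It does not classify the individual pairs $\alpha,\beta$ whose first-order triples have wand-free frames. We have also not treated imprecise axioms, structural rules other than frame and consequence, or frames that may introduce new recursive predicates.

\begin{thebibliography}{99}
\bibitem{AD} T.~Antonopoulos and A.~Dawar. Separating graph logic from MSO. \emph{FoSSaCS}, 2009.
\bibitem{Ass} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier} 33(3), 1983.
\bibitem{BKS} M.~Bays, I.~Kaplan and P.~Simon. Density of compressible types and some consequences. arXiv:2107.05197.
\bibitem{BL} M.~Benedikt and L.~Libkin. Relational queries over interpreted structures. \emph{Journal of the ACM} 47(4), 2000.
\bibitem{DSL} F.~S. de Boer, H.-D.~A. Hiep and S.~de Gouw. Dynamic separation logic. \emph{MFPS 2023}, ENTICS 3, 2023. arXiv:2309.08962.
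\bibitem{BDL} R.~Brochenin, S.~Demri and \'E.~Lozes. On the almighty wand. \emph{Information and Computation} 211, 2012.
\bibitem{CGZ} C.~Calcagno, P.~Gardner and U.~Zarfaty. Context logic as modal logic: completeness and parametric inexpressivity. \emph{POPL}, 2007.
\bibitem{COY} C.~Calcagno, P.~W. O'Hearn and H.~Yang. Local action and abstract separation logic. \emph{LICS}, 2007.
\bibitem{CWHA} Q.~Cao, S.~Wang, A.~Hobor and A.~W. Appel. Proof pearl: magic wand as frame. arXiv:1909.08789.
\bibitem{CCT} X.~Chen, Y.~Cheng and B.~Tang. On the recursive teaching dimension of VC classes. \emph{NIPS}, 2016.
\bibitem{DGG} A.~Dawar, P.~Gardner and G.~Ghelli. Expressiveness and complexity of graph logic. \emph{Information and Computation} 205(3), 2007.
\bibitem{EK} S.~Eshel and I.~Kaplan. On uniform definability of types over finite sets for NIP formulas. \emph{Journal of Mathematical Logic} 21(3), 2021.
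\bibitem{HV} A.~Hobor and J.~Villard. The ramifications of sharing in data structures. \emph{POPL}, 2013.
\bibitem{Mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM} 63(3), 2016.
\bibitem{ORY} P.~W. O'Hearn, J.~C. Reynolds and H.~Yang. Local reasoning about programs that alter data structures. \emph{CSL}, 2001.
\bibitem{Pel} N.~Peltier. On the entailment problem in dynamic separation logic with inductive definitions. \emph{CSL}, LIPIcs 363, article 16, 2026.
\bibitem{RG} M.~Raza and P.~Gardner. Footprints in local reasoning. \emph{Logical Methods in Computer Science} 5(2), 2009.
\bibitem{Rey} J.~C. Reynolds. Separation logic: a logic for shared mutable data structures. \emph{LICS}, 2002.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications} 16, 1971.
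\end{thebibliography}

\end{document}
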